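\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{var}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Dm}{\mathcal{D}_m}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The Rate of Convergence in the Bernstein Polynomial Model\\ for Raw and Grouped Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
A density on $[0,1]$ can be estimated from raw or grouped data by maximizing the likelihood over Bernstein polynomials of degree $m$. The main theorem of \citet{Guan2015} states that, for a positive density with $2k$ continuous derivatives and $m\asymp n^{1/k}$, the mean integrated squared error is $O((\log n)^2/n)$ apart from a grouping term. We show that this theorem is false, so that no proof of it, simpler or otherwise, can be given. For every such density the error based on raw or finely grouped data has the exact order $n^{-1+1/(2k)}\sqrt{\log n}$. The corrected theorem is proved with the original hypotheses, estimate, loss and grouping term. With a smaller degree the estimate attains the minimax rate $n^{-4k/(4k+1)}$. The proofs use the first-order conditions for a maximum and a Legendre expansion, and they treat raw and grouped data together.

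\section{Introduction}
Mixtures of the beta densities
$$\beta_{mj}(t)=(m+1)\binom mj t^j(1-t)^{m-j},\qquad j=0,\ldots,m,$$
have been used to estimate a density $f$ on $[0,1]$ since the work of \citet{Vitale1975}. By a theorem of \citet{Lorentz1963}, they approximate a positive $f\in C^{(2k)}[0,1]$ with uniform error $O(m^{-k})$. \citet{Guan2014} fitted the mixture proportions by maximum likelihood, and \citet{Guan2015} extended the method to data that are reported only as counts in class intervals.

Let $\hat f$ be this estimate for a sample of size $n$, and let $\Delta$ be the largest class width, with $\Delta=0$ for raw data. Theorems 5 and 8 of \citet{Guan2015} assert that if $f\in C^{(2k)}[0,1]$, $f\ge\delta>0$ and $c_0n^{1/k}\le m\le c_1n^{1/k}$, then
\begin{equation}\label{eq:claim}
\E\int_0^1\frac{(\hat f-f)^2}{f}=O\Big(\frac{(\log n)^2}{n}\Big)+O(m^4\Delta^2).
\end{equation}
For raw data this cannot hold uniformly over a smoothness class, where the minimax rate is $n^{-4k/(4k+1)}$ \citep{BH1979}. That objection does not decide what happens at a given density, because the constants in (\ref{eq:claim}) may depend on $f$. We shall show that (\ref{eq:claim}) fails at \emph{every} admissible $f$, including the uniform density, and for every $k$. The first term must be replaced by $\sqrt{m\log m}/n$. With this replacement the statement is true, and the new term cannot be reduced.

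Several valid rates are known for related procedures. For positive densities with two derivatives, \citet{Ghosal2001} obtained the Hellinger rate $n^{-1/3}$, up to logarithmic factors, for the Bernstein posterior and the sieve maximum likelihood estimate. \citet{KV2008} improved the posterior rate by using fewer terms in the mixture. \citet{Rousseau2010} obtained nearly minimax posterior rates for more general beta mixtures by correcting the mixing density, an idea that we also use. For Gaussian mixtures, sharp Hellinger bounds have been derived from the bracketing entropy of polynomials \citep[see][and the references therein]{WangLi2026}. The loss in (\ref{eq:claim}) is stronger than the Hellinger loss, since it is sensitive to high narrow peaks of $\hat f$.

The reason for the corrected rate is that the model has about $\sqrt{m\log m}$ effective parameters. This can be read from the spectrum of the Bernstein--Durrmeyer operator, found by \citet{Derriennic1981}. The same scale occurs in binomial mixtures. There \citet{Vinayak2019} obtained it by bounding the Bernstein coefficients of polynomials of low degree, and \citet{LeeKennedy2026} used Derriennic's spectrum to find minimax rates for the mixing density. The closest precedent for our lower bound is the work of \citet{ZV2025,ZV2026}. They perturb a mixing distribution of infinite support by orthogonal polynomials, and show that the likelihood ratio statistic and $n$ times the chi-square error diverge in Gaussian and Poisson mixtures. We use perturbations of this kind with growing degree and obtain the exact order.

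The model and the first-order conditions are described in Section \ref{sec:model}. The lower and upper bounds are stated in Section \ref{sec:rate}, where the error in the earlier argument is also located. Section \ref{sec:degree} deals with the choice of the degree, and Section \ref{sec:end} contains some final remarks. The proofs are collected in the Appendix.

\section{The Model and the Likelihood for Grouped Data}\label{sec:model}
\subsection{The Bernstein polynomial model}
Let $x_1,\ldots,x_n$ be independent observations with density $f$. Write $\beta_j=\beta_{mj}$, and let $\Dm$ be the convex hull of $\beta_0,\ldots,\beta_m$. The following assumption is in force throughout.
\begin{itemize}
\item[(A)] For an integer $k\ge1$, $f\in C^{(2k)}[0,1]$, $f\ge\delta>0$, and $\|f^{(i)}\|_\infty\le M$ for $0\le i\le 2k$. For some $\alpha\in(0,1]$ and $c_0,c_1>0$, the degree satisfies $c_0n^\alpha\le m\le c_1n$.
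\end{itemize}
The hypotheses of (\ref{eq:claim}) imply (A) with $\alpha=1/k$. The letters $c$ and $C$ denote positive constants that depend only on the constants in (A) and may change from line to line. All statements are made for sufficiently large $n$. Put
$$\kappa=\sqrt{m\log m},\qquad \rho=\kappa/n,\qquad d=\lfloor\kappa/6\rfloor,\qquad D=\lceil4\kappa/\sqrt\alpha\rceil .$$
Then $d\le D\le m$ and $1/n=o(\rho)$. Since $\rho\le c_1\sqrt{(\log m)/m}$ and $\log m\asymp\log n$,
\begin{equation}\label{eq:small}
m^a(\log n)^b\rho\to0\qquad\text{for all fixed $a<1/2$ and $b$}.
\end{equation}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2[0,1]$, and let $L_0=1,L_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$. We use the classical formulas \citep[see][]{Szego1975}
\begin{equation}\label{eq:legendre}
\begin{gathered}
\|L_l\|_\infty=\sqrt{2l+1},\qquad \|L_l'\|_\infty=l(l+1)\sqrt{2l+1},\\
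\int_0^1t(1-t)h'(t)^2\,dt=\sum_l l(l+1)\langle h,L_l\rangle^2\quad\text{for every polynomial }h.
\end{gathered}
\end{equation}
The Bernstein--Durrmeyer operator is $Th=(m+1)^{-1}\sum_{j=0}^m\langle h,\beta_j\rangle\beta_j$. It maps nonnegative functions to nonnegative combinations of the $\beta_j$. It preserves integrals because $\sum_j\beta_j=m+1$. Part (i) of the first lemma is due to \citet{Derriennic1981} and part (iii) is standard; we include their short proofs.

\begin{lemma}\label{lem:spectrum}
Let $\lambda_l=\prod_{i=1}^l(m+1-i)/(m+1+i)$ and $B(t)=\max_j\beta_j(t)$.
\begin{itemize}
\item[(i)] $TL_l=\lambda_lL_l$ for $0\le l\le m$, and
$$\frac1{m+1}\sum_{j=0}^m\beta_j(t)\beta_j(x)=\sum_{l=0}^m\lambda_lL_l(t)L_l(x).$$
\item[(ii)] If $l\le d$, then $\lambda_l\ge m^{-1/20}$. If $l>D$ and $g\in\Dm$, then $|\langle g,L_l\rangle|\le n^{-3}$.
\item[(iii)] $B(t)\le C\sqrt{m/\{t(1-t)\}}$, $\int B\le C\sqrt m$, and $\int B^2\le C\kappa^2$.
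\end{itemize}
\end{lemma}

For a polynomial $h$ of degree at most $d$, define
$$h^*=\sum_{l=0}^d\lambda_l^{-1}\langle h,L_l\rangle L_l,$$
so that $Th^*=h$ and $\int h^*=\int h$. The next lemma takes the place of Lorentz's theorem.

\begin{lemma}\label{lem:approx}
There is $g_0\in\Dm$, of degree at most $d$, such that $g_0^*\ge\delta/2$ and
$\varepsilon:=\|g_0-f\|_\infty\le C\kappa^{-2k}$.
\end{lemma}

\subsection{The Bernstein likelihood and its maximizer}
For raw data the loglikelihood of $g\in\Dm$ is $\ell(g)=\sum_{i=1}^n\log g(x_i)$. For grouped data, $[0,1]$ is divided into finitely many nonrandom class intervals, the largest of width $\Delta$. If $I(x)$ is the class containing $x$, then
$$\ell(g)=\sum_{i=1}^n\log\int_{I(x_i)}g(t)\,dt,$$
which depends only on the class counts. In both cases $\hat f=\sum_j\hat p_j\beta_j$ denotes any measurable choice of a maximizer over $\Dm$. It is positive on $(0,1)$.

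Let $\Pn$ be the empirical measure of $x_1,\ldots,x_n$, and write $\nu(h)=\int h\,d\nu$ for any measure $\nu$. For raw data put $\mu=\Pn$. For grouped data let $\mu$ be obtained by spreading the mass $1/n$ at each $x_i$ over $I(x_i)$, with density proportional to $\hat f$. This is the imputation made by the E-step of \citet{DLR1977}. No mass moves farther than $\Delta$. Hence, if $h$ has Lipschitz constant $\Lambda$, the triangle inequalities in $L^1$ and $L^2$ give
\begin{equation}\label{eq:transfer}
|\mu(h)-\Pn(h)|\le\Lambda\Delta,\qquad \big|\sqrt{\mu(h^2)}-\sqrt{\Pn(h^2)}\big|\le\Lambda\Delta .
\end{equation}
In terms of $\mu$, the gradient conditions of \citet{Lindsay1983} have the same form for both kinds of data.

\begin{lemma}\label{lem:kkt}
For every nonnegative combination $g$ of $\beta_0,\ldots,\beta_m$,
\begin{equation}\label{eq:kkt}
\mu(g/\hat f)\le\int g .
\end{equation}
Moreover, $\mu(\beta_j/\hat f)=1$ whenever $\hat p_j>0$.
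\end{lemma}

\section{Rate of Convergence of the Density Estimate}\label{sec:rate}
Put
$$u=\hat f-g_0,\qquad Z_l=\Pn(L_l/f),\qquad W=\Big(\sum_{l=1}^DZ_l^2\Big)^{1/2}.$$
Both of our bounds come from the linear term $\mu(u/f)$, to which only the first $D$ Legendre coefficients of $u$ contribute appreciably.

\begin{lemma}\label{lem:linear}
We have $\E W^2\le C\rho$ and
\begin{equation}\label{eq:linear}
\mu(u/f)\le(W+m^2\Delta)\|u\|+1/n .
\end{equation}
\end{lemma}

Applying (\ref{eq:kkt}) to a perturbation of $g_0$ in the direction $\sum_{l=1}^dZ_lL_l$ shows that the linear term is at least of order $\rho$. By (\ref{eq:linear}), $u$ cannot then be small.

\begin{theorem}\label{thm:lower}
Suppose that (A) holds and that $\kappa^{-4k}+m^4\Delta^2=o(\rho)$. Then there is $c>0$ such that, for all large $n$,
$$P\bigg\{\int\frac{(\hat f-f)^2}{f}\ge c\,\frac{\sqrt{m\log m}}{n}\bigg\}\ge\frac12 .$$
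\end{theorem}

Applying (\ref{eq:kkt}) to $g_0$ itself bounds $\mu(u^2/\hat f)$ by the linear term. To pass from this quantity to $\|u\|^2$ we must control the large values of $\hat f$.

\begin{lemma}\label{lem:peaks}
There is a constant $H\ge M+1$, depending only on $M$, such that if $\Delta\le1/m$, then
$$\E\int(\hat f-H)_+^2\le C\sqrt m/n .$$
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose that (A) holds. Then, for raw data and for every grouping,
\begin{equation}\label{eq:upper}
\E\int\frac{(\hat f-f)^2}{f}\le C\bigg\{\frac{\sqrt{m\log m}}{n}+(m\log m)^{-2k}+m^4\Delta^2\bigg\}.
\end{equation}
\end{theorem}

Together the two theorems give the corrected form of (\ref{eq:claim}).

\begin{corollary}\label{cor:main}
Let $k\ge1$, let $f\in C^{(2k)}[0,1]$ be a density with $f\ge\delta>0$, and let $c_0n^{1/k}\le m\le c_1n^{1/k}$. Then
\begin{equation}\label{eq:exact}
\E\int\frac{(\hat f-f)^2}{f}+m^4\Delta^2\;\asymp\;n^{-1+1/(2k)}\sqrt{\log n}+m^4\Delta^2 .
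\end{equation}
Consequently (\ref{eq:claim}) holds if and only if $\liminf_{n\to\infty}m^4\Delta^2/\rho>0$.
\end{corollary}

Since $\delta\le f\le M$, the same results hold for the unweighted error $\int(\hat f-f)^2$. In particular (\ref{eq:claim}) fails for raw data. It also fails for the $n^{1/2+2/k}$ classes of equal width considered by \citet{Guan2015}, for which $m^4\Delta^2=O(1/n)$.

\begin{remark}
In \citet{Guan2015}, (\ref{eq:claim}) is deduced from Theorems 4 and 6 of that paper. These place $\hat f$, almost surely for large $n$, in a ball of radius $(\log n)/\sqrt n$ about the best approximation of $f$. Their proofs bound the linear term of the loglikelihood at one point of the boundary of the ball by the law of the iterated logarithm. The bound is then used at all boundary points at once, although the dimension grows with $n$. That step is not valid. The supremum of $\Pn(h/f)$ over unit vectors $h$ in the span of $L_1,\ldots,L_d$ is $(\sum_{l=1}^dZ_l^2)^{1/2}$. By (\ref{eq:m1}) below, it is at least of order $\sqrt{\kappa/n}$ in probability, which is much larger than $\sqrt{(\log\log n)/n}$.
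\end{remark}

\section{Choice of the Model Degree}\label{sec:degree}
The first two terms of (\ref{eq:upper}) are $\kappa/n$ and $\kappa^{-4k}$, as for an orthogonal series estimate with $\kappa$ terms. They balance when $\kappa\asymp n^{1/(4k+1)}$, and substitution in (\ref{eq:upper}) gives the following result.

\begin{corollary}\label{cor:minimax}
Let $m\asymp n^{2/(4k+1)}/\log n$ and $\Delta=O(n^{-(2k+4)/(4k+1)})$. Then, uniformly over the densities that satisfy (A) with given $k$, $\delta$ and $M$,
$$\E\int\frac{(\hat f-f)^2}{f}=O\big(n^{-4k/(4k+1)}\big).$$
\end{corollary}

This is the minimax rate, with no logarithmic loss. If $f$ is positive and infinitely differentiable, then $k$ is arbitrary. So for each $\gamma>0$ a suitable degree gives the rate $O(n^{-1+\gamma})$, as stated by \citet{Guan2014}. In this weaker sense the estimate does have a nearly parametric rate.

\section{Concluding Remarks}\label{sec:end}
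The nonnegativity of the mixture proportions reduces the effective dimension of the model from $m$ to $\sqrt{m\log m}$, but not to a power of $\log n$. The degree $m\asymp n^{1/k}$ therefore overfits. We have kept the grouping term $m^4\Delta^2$ of (\ref{eq:claim}) and do not claim that it is sharp. Our results concern nonrandom degrees, and do not cover a degree selected from the data by the change-point method of \citet{Guan2014}.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:spectrum}}
\begin{proof}
(i) By the formula for beta moments, $T$ maps $t^l$ to
$$\frac{\E\{(Y+1)\cdots(Y+l)\}}{(m+2)\cdots(m+l+1)},\qquad Y\sim\mathrm{binomial}(m,t).$$
The $i$th factorial moment of $Y$ is $m(m-1)\cdots(m-i+1)t^i$. So for $l\le m$ the image is a polynomial of degree $l$ with leading coefficient $\lambda_l$. Since $T$ is self-adjoint, $TL_l$ is orthogonal to all polynomials of degree less than $l$, and hence equals $\lambda_lL_l$. The displayed identity in (i) is the Legendre expansion of the kernel of $T$, which has degree at most $m$ in each variable.

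(ii) The ratio $(1-y)/(1+y)$ is at most $e^{-2y}$ on $[0,1]$ and at least $e^{-3y}$ on $[0,1/2]$. Therefore
$$\lambda_d\ge\exp\Big\{-\frac{3d(d+1)}{2(m+1)}\Big\}\ge m^{-1/20},\qquad
\lambda_D\le\exp\Big(-\frac{D^2}{m+1}\Big)\le m^{-8/\alpha}\le Cn^{-8}.$$
The $\lambda_l$ decrease in $l$. For $D<l\le m$ we thus have $\sum_j\langle\beta_j,L_l\rangle^2=(m+1)\langle TL_l,L_l\rangle\le n^{-6}$, and for $l>m$ the sum is zero. Now take convex combinations of the $\beta_j$.

(iii) Fourier inversion for the binomial distribution gives
$$\frac{\beta_j(t)}{m+1}\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2mt(1-t)\sin^2(\theta/2)}\,d\theta\le\frac{C}{\sqrt{mt(1-t)}} .$$
The integral bounds follow from this and $B\le m+1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:approx}}
\begin{proof}
By Jackson's theorem \citep[Chapter 7]{DL1993}, for each $l\ge0$ there is a polynomial $\pi_l$ of degree at most $l$ with $\|f-\pi_l\|_\infty\le C_kM(l+1)^{-2k}$. Adding a constant, which at most doubles the error, we may assume that $\int\pi_l=1$. Take $g_0=\pi_d$, so that $\varepsilon\le C\kappa^{-2k}$. For $1\le l\le d$,
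$$|\langle g_0,L_l\rangle|=|\langle\pi_d-\pi_{l-1},L_l\rangle|\le Cl^{-2},\qquad
1-\lambda_l\le\sum_{i=1}^l\frac{2i}{m+1+i}\le\frac{2l^2}{m}.$$
By Lemma \ref{lem:spectrum}(ii) and (\ref{eq:legendre}),
$$\|g_0^*-g_0\|_\infty\le\sum_{l=1}^d\frac{1-\lambda_l}{\lambda_l}\,|\langle g_0,L_l\rangle|\sqrt{2l+1}\le Cm^{-19/20}d^{3/2}\to0 .$$
Hence $g_0^*\ge\delta/2$, and $g_0=Tg_0^*$ belongs to $\Dm$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:kkt}}
\begin{proof}
For both likelihoods, the derivative of $\ell\{(1-s)\hat f+s\beta_j\}$ at $s=0$ is $n\{\mu(\beta_j/\hat f)-1\}$. It is nonpositive because $\hat f$ is a maximizer, and (\ref{eq:kkt}) follows by linearity. The second assertion follows from $\sum_j\hat p_j\,\mu(\beta_j/\hat f)=1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:linear}}
\begin{proof}
For $l\ge1$ we have $\E Z_l=\int L_l=0$ and $\E Z_l^2\le1/(\delta n)$. So $\E W^2\le C\rho$. By (\ref{eq:legendre}) and the Cauchy--Schwarz inequality, every polynomial $h$ of degree at most $D$ satisfies
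\begin{equation}\label{eq:markov}
\|h'\|_\infty+\|(h/f)'\|_\infty\le CD^3\|h\|\le m^2\|h\| .
\end{equation}
Take $h=\sum_{l=1}^D\langle u,L_l\rangle L_l$. Then $\Pn(h/f)=\sum_{l=1}^D\langle u,L_l\rangle Z_l\le W\|u\|$. By (\ref{eq:transfer}) and (\ref{eq:markov}), replacing $\Pn$ by $\mu$ adds at most $m^2\Delta\|u\|$. Finally $\int u=0$, so Lemma \ref{lem:spectrum}(ii) gives
$\|(u-h)/f\|_\infty\le2m\sqrt{2m+1}\,n^{-3}/\delta\le1/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $q=\sum_{l=1}^dZ_lL_l$. Then $\int q=0$, $\Pn(q/f)=\|q\|^2$ and $\|q\|\le W$.

\emph{Step 1: a test function.} For $0<\tau\le1$ put $g=T\{(g_0^*+\tau q^*)_+\}$. This is a nonnegative combination of the $\beta_j$, and $g\ge g_0+\tau q$. Since $g_0^*\ge\delta/2$, the negative part of $g_0^*+\tau q^*$ is at most $(2/\delta)^3(q^*)^4$. Hence $\int g\le1+C\int(q^*)^4$. With $z=(g_0+\tau q-f)/f$ we have
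$$\frac g{\hat f}+\frac{\hat f}f\ge2\sqrt{g/f}\ge2\sqrt{(1+z)_+}\ge2+z-z^2 .$$
For $z\ge-1$ the last inequality says that $(\sqrt{1+z}-1)^2\le z^2$, and for $z<-1$ its right side is negative. Integrating with respect to $\mu$ and using (\ref{eq:kkt}), we obtain
\begin{equation}\label{eq:test}
\mu(u/f)\ge\tau\mu(q/f)-2\delta^{-2}\{\tau^2\mu(q^2)+\varepsilon^2\}-C\int(q^*)^4 .
\end{equation}

\emph{Step 2: moments of $q$.} Put $K(t,x)=\sum_{l=1}^dL_l(t)L_l(x)$. Then $\int K(t,x)\,dx=0$ and $\int K(t,t)\,dt=\iint K^2=d$. By Lemma \ref{lem:spectrum},
$$K(t,t)\le\frac{m^{1/20}}{m+1}\sum_j\beta_j(t)^2\le m^{1/20}B(t),\qquad
\Gamma:=\int K(t,t)^2\,dt\le Cm^{1/10}\kappa^2 .$$
In the sum $\|q\|^2=n^{-2}\sum_{i,i'}K(x_i,x_{i'})/\{f(x_i)f(x_{i'})\}$, the terms with $i\ne i'$ have mean zero, and terms with different index sets $\{i,i'\}$ are uncorrelated. So
\begin{equation}\label{eq:m1}
\E\|q\|^2\ge\frac d{Mn},\qquad \Var(\|q\|^2)\le C\Big(\frac\Gamma{n^3}+\frac d{n^2}\Big)=o(\rho^2).
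\end{equation}
Next, $q(x_1)=n^{-1}\sum_iK(x_1,x_i)/f(x_i)$. Given $x_1$, the terms with $i\ge2$ are independent and centered. By (\ref{eq:small}),
\begin{equation}\label{eq:m2}
\E\,\Pn(q^2)=\E\,q(x_1)^2\le C\Big(\frac\Gamma{n^2}+\frac dn\Big)\le C\rho .
\end{equation}
Finally, $q^*(t)=\Pn(h_t/f)$ with $h_t=\sum_{l=1}^d\lambda_l^{-1}L_l(t)L_l$. Here $\int h_t=0$, $\|h_t\|^2\le m^{1/10}K(t,t)$ and $\|h_t\|_\infty\le(d+1)\|h_t\|$. The mean of $n$ independent copies of a centered variable $Y$ has fourth moment at most $3(\E Y^2)^2/n^2+\E Y^4/n^3$. Using $d^2\le Cn\log m$ and (\ref{eq:small}), we get
\begin{equation}\label{eq:m3}
\E\int(q^*)^4\le C\Big(\frac1{n^2}+\frac{d^2}{n^3}\Big)m^{1/5}\,\Gamma\le Cm^{3/10}\rho^2\log m=o(\rho).
\end{equation}

\emph{Step 3: conclusion.} Apply Chebyshev's inequality to (\ref{eq:m1}), and Markov's inequality to (\ref{eq:m2}), (\ref{eq:m3}) and the bound on $\E W^2$. For suitable constants $c_2,C_2>0$, each of the events
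$$\|q\|^2\ge c_2\rho,\qquad W^2+\Pn(q^2)\le C_2\rho,\qquad \int(q^*)^4\le6\,\E\int(q^*)^4$$
has probability at least $5/6$. We work on their intersection, which has probability at least $1/2$; the $o(\cdot)$ bounds below are nonrandom. By hypothesis, $\varepsilon$ and $m^2\Delta$ are $o(\sqrt\rho)$. So (\ref{eq:transfer}) and (\ref{eq:markov}) give $\mu(q/f)\ge c_2\rho-o(\rho)$ and $\mu(q^2)\le C_2\rho+o(\rho)$. Fix $\tau=\min\{1,c_2\delta^2/(4C_2)\}$. Then (\ref{eq:test}) and (\ref{eq:linear}) yield
$$\tfrac12\tau c_2\rho-o(\rho)\le\mu(u/f)\le C\sqrt\rho\,\|u\|+1/n .$$
Therefore $\|u\|\ge c\sqrt\rho$. The theorem follows from $\|\hat f-f\|\ge\|u\|-\varepsilon$ and $f\le M$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:peaks}}
\begin{proof}
For each $j$ with $\hat p_j>0$, define $dQ_j=(\beta_j/\hat f)\,d\mu$. By Lemma \ref{lem:kkt} these are probability measures, and $\sum_j\hat p_jQ_j=\mu$. We first show that $Q_j$ is concentrated near $s=j/m$. This is a discrete form of the familiar condition on the second derivative of the gradient function at a support point \citep[see][]{Lindsay1995}. Direct calculation gives
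\begin{align*}
\Big\{1+\frac{(x-s)^2}{x(1-x)}\Big\}\beta_j(x)&=\Big\{\frac{s^2}x+\frac{(1-s)^2}{1-x}\Big\}\beta_j(x)\\
&=\frac{m+1}m\big\{s\beta_{m-1,j-1}(x)+(1-s)\beta_{m-1,j}(x)\big\},
\end{align*}
where a term with coefficient zero is omitted. Multiplication by $x+(1-x)$ shows that the last expression is a nonnegative combination of $\beta_0,\ldots,\beta_m$. So (\ref{eq:kkt}) gives
$$\int\frac{(x-j/m)^2}{x(1-x)}\,dQ_j(x)\le\frac1m .$$
By Markov's inequality, $A_j=\{x:(x-j/m)^2\le2x(1-x)/m\}$ satisfies $Q_j(A_j)\ge1/2$.

Fix $t\in(0,1)$. Let $A_j^+$ be the set of points of $[0,1]$ within $1/m$ of $A_j$, and define the nonrandom function $\phi_t(x)=\max_j\beta_j(t)1_{A_j^+}(x)$. Since $\Delta\le1/m$,
\begin{equation}\label{eq:envelope}
\hat f(t)\le2\sum_{j:\,\hat p_j>0}\hat p_j\beta_j(t)Q_j(A_j)\le2\mu\Big(\max_j\beta_j(t)1_{A_j}\Big)\le2\,\Pn(\phi_t).
\end{equation}

We claim that $\int\phi_t\le C_3$ for an absolute constant $C_3\ge1$. Put $\sigma^2=t(1-t)/m$. For $0<y<B(t)$, let $N(y)\ge1$ be the number of indices $j$ with $\beta_j(t)>y$. The binomial distribution is unimodal with a mode within $1$ of $mt$, so each such $j$ satisfies $|j-mt|\le N(y)$. If $x\in A_j$, then $x(1-x)\le t(1-t)+|x-t|$ gives
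$$|x-t|\le\frac{N(y)}m+\sqrt{2\sigma^2+\frac{2|x-t|}m}\le\frac{N(y)+1}m+\sqrt2\,\sigma+\frac{|x-t|}2 .$$
Hence the set $\{\phi_t>y\}$ lies within $5N(y)/m+3\sigma$ of $t$. Since $\int_0^{B(t)}N(y)\,dy=\sum_j\beta_j(t)=m+1$, integration over $y$ gives
$$\int\phi_t\le10(m+1)/m+6\sigma B(t),$$
and the claim follows from Lemma \ref{lem:spectrum}(iii).

Take $H=2MC_3$, which is at least $M+1$ because $M\ge1$. Then $2\,\E\,\Pn(\phi_t)\le H$. By (\ref{eq:envelope}) and $\phi_t\le B(t)$,
$$\E\{\hat f(t)-H\}_+^2\le4\,\Var\{\Pn(\phi_t)\}\le4MC_3B(t)/n .$$
Integrating over $t$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
The loss never exceeds $\int\hat f^2/f\le(m+1)/\delta$, so we may assume that $\Delta\le1/m$. Put $R=\E\|u\|^2<\infty$ and $S=\rho+\varepsilon^2+m^4\Delta^2$. By Lemma \ref{lem:approx} it is enough to prove that $R\le CS$.

Let $v=\min(u,H)$. Since $0\le g_0\le H$, we have $|v|\le H$ and $0\le u-v\le(\hat f-H)_+$. So Lemma \ref{lem:peaks} gives
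\begin{equation}\label{eq:u1}
R\le2\,\E\|v\|^2+C\rho .
\end{equation}

\emph{Step 1: the error at the observations.} Taking $g=g_0$ and $g=1$ in (\ref{eq:kkt}) gives $\mu(u/\hat f)\ge0$ and $\mu(1/\hat f)\le1$. Also
$$\frac uf-\frac u{\hat f}=\frac{u(u+g_0-f)}{f\hat f}\ge\frac{u^2-\varepsilon^2}{2f\hat f}.$$
Integration with respect to $\mu$ gives
$$\mu(u^2/\hat f)\le M\{2\mu(u/f)+\varepsilon^2/\delta\}.$$
Now $v^2\le2Hu^2/\hat f$, because $\hat f\le2H$ where $u\le H$, and $\hat f\le2u$ where $u>H$. Furthermore $|\beta_j'|\le m(m+1)$, so $u$ and $v$ have Lipschitz constant at most $2m(m+1)$. By (\ref{eq:transfer}), Lemma \ref{lem:linear} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:u2}
\E\,\Pn(v^2)\le2\,\E\,\mu(v^2)+Cm^4\Delta^2\le C(\sqrt{SR}+S).
\end{equation}

\emph{Step 2: the error between the observations.} Divide $[\rho,1-\rho]$ into $\lceil n/(\log n)^2\rceil$ cells of equal length $\eta\asymp(\log n)^2/n$. A binomial variable $Y$ satisfies Chernoff's bound $P(Y\le\E Y/2)\le e^{-\E Y/8}$. So, outside an event of probability at most $ne^{-n\delta\eta/8}\le1/n$, every cell contains at least $n\delta\eta/2$ observations. For $t$ and $x$ in the same cell $J$,
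$$v(t)^2\le2v(x)^2+2\{u(t)-u(x)\}^2\le2v(x)^2+2\eta\int_J(u')^2 .$$
Average over the observations $x$ in $J$, integrate over $t\in J$, and sum over the cells. Using $|v|\le H$ on the two end intervals, we obtain, outside the exceptional event,
$$\|v\|^2\le2H^2\rho+\frac4\delta\,\Pn(v^2)+2\eta^2\int_\rho^{1-\rho}(u')^2 .$$
On $[\rho,1-\rho]$ we have $t(1-t)\ge\rho/2$. By (\ref{eq:legendre}) and Lemma \ref{lem:spectrum}(ii), the last term is at most
$$\frac{4\eta^2}\rho\sum_{l=1}^ml(l+1)\langle u,L_l\rangle^2\le\frac{C\eta^2}{\rho}\big(\kappa^2\|u\|^2+n^{-3}\big)\le C\rho(\log n)^4\big(\|u\|^2+n^{-3}\big).$$
The factor $C\rho(\log n)^4$ is at most $1/4$ by (\ref{eq:small}). On the exceptional event $\|v\|^2\le H^2$. Therefore
\begin{equation}\label{eq:u3}
\E\|v\|^2\le C\rho+C\,\E\,\Pn(v^2)+R/4 .
\end{equation}
Combining (\ref{eq:u1}), (\ref{eq:u2}) and (\ref{eq:u3}) gives $R\le C(\sqrt{SR}+S)+R/2$. Hence $R\le CS$.
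\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}
\begin{proof}
Here $\rho\asymp n^{-1+1/(2k)}\sqrt{\log n}$ and $\kappa^{-4k}=O(n^{-2})=o(\rho)$. So Theorem \ref{thm:upper} gives the upper bound in (\ref{eq:exact}). For the lower bound it is enough to show that the left side is at least a constant multiple of $\rho$. Otherwise it is $o(\rho)$ along a subsequence, and so is $m^4\Delta^2$. Using raw data for the remaining values of $n$, we obtain a contradiction to Theorem \ref{thm:lower}. The last assertion follows from (\ref{eq:exact}), because $(\log n)^2/n=o(\rho)$.
\end{proof}

\end{document}
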